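# The Price of an Unknown Representation in General Online Prediction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Predtron algorithm of Jain, Natarajan and Tewari makes $O(B^2)$ mistakes on separable data, where $B$ is the ratio of input radius to margin. That margin refers to a vector representation of the predictions, which the user must supply. We ask whether it can be replaced by the margin of the best representation in hindsight. Let $h$ be the least number of predictions that include a correct one for every label. Consider any finite loss for which blind guessing cannot guarantee success with probability above one half. Once $d$ and $B$ exceed a polylogarithmic threshold, the optimal mistake bound against an unknown $d$-dimensional representation is $B^2+h\min\{d,B\}$, up to factors polylogarithmic in the size of the loss matrix. For the standard classification problems and binary-relevance multilabel ranking, we determine it up to constants. We also show that restricting to invariant representations makes the price exponentially smaller in the multilabel problems.

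## 1 Introduction

In binary classification nobody has to decide how predictions are encoded: they are $+1$ and $-1$. When predictions are classes, label sets or rankings, many encodings are reasonable. The same data can have a large margin under one and a small margin under another.

Jain, Natarajan and Tewari [1] made this choice a parameter of a general perceptron. Their algorithm, Predtron, accepts any representation of $k$ predictions by unit vectors. Run with the 0-1 version of the loss, it makes at most $4B^2$ mistakes, where $B=R/\gamma$, $R$ bounds the inputs, and $\gamma$ is the margin under that representation. Their simulations show that the choice matters. A natural strengthening of their theorem would therefore use the margin of the best representation, which the learner is not told. We determine how much of this strengthening is possible.

Our results are as follows. First, the cost of not knowing the representation is additive, and is governed by a covering number $h$ of the loss (Section 2). When $d$ and $B$ are not too small, our bounds match up to polylogarithmic factors for every loss on which blind guessing can be made to fail half the time. Second, they match up to constants for the standard problems. With $k$ classes and $B^2\ge C\ln k$, the optimum is $\Theta(B^2+kB)$, whereas the usual multiclass Predtron can make $\Omega(kB^2/\ln k)$ mistakes (Section 3). Third, we study representations that share the symmetry of those used in [1] (Sections 4 and 5). For $m$ binary labels and unrestricted dimension, the mistake bounds are:

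| | Known representation [1] | Unknown, invariant | Unknown, arbitrary |
|---|---|---|---|
| Multilabel classification | $O(B^2)$ | $\Theta(mB^2)$ | $\Theta(B^2+2^mB)$ |
| Multilabel ranking | $O(B^2)$ | $O(B^2\log m)$ | $\Theta(B^2+2^mB/\sqrt m)$ |

The last column assumes $B^2\ge Cm$. The lower bound in $\Theta(mB^2)$ assumes $Cm\le B\le2^{m/4}$. Throughout, $c$ and $C$ denote positive absolute constants.

**Related Work.** For a known multiclass representation, order $B^2$ is optimal [2]. Raman, Subedi and Tewari [3] characterize online learning with sets of correct answers through abstract dimensions. Bangachev et al. [4] study the dimension needed to embed a given relevance matrix with a large margin. Batch methods for learning output codes and output kernels appear in [5, 6].

The closest guarantees concern kernel learning. For i.i.d. binary classification, Srebro and Ben-David [7] bound its cost additively by the pseudodimension of the kernel family; see [8] for several tasks. For Gram matrices of $k$ vectors, that quantity has order $k^2$. Convex combinations of finitely many kernels cost a logarithmic factor [9, 10], and the abelian case of our Theorem 5 is of this kind. For an arbitrary unknown multiclass representation, the best published online guarantee we know is the $O(kB^2)$ that follows from the perceptron bound.

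Our algorithm uses weighted majority [11], convexity of the SVM value in the kernel [12], and the volume argument of Blum and Kalai [13]. Implementing such mixtures by sampling follows [14]. Theorem 5 combines the Schatten-norm perceptron [15, 9] with the Fourier description of invariant kernels, which was used for rankings in [16].

## 2 Framework and Main Results

### 2.1 Labels, Predictions, and Covers

A loss is a map $\mathbf L:[k]\times[\ell]\to\mathbb R_+$. As in [1], each label $y$ has a nonempty set $\Sigma_y=\{\sigma:\mathbf L(\sigma,y)=0\}$ of correct predictions. In each round the learner sees $X\in\mathbb R^p$, predicts $\sigma$, and then sees $y$. A *mistake* is a round with $\sigma\notin\Sigma_y$.

We use three parameters of the loss.

- $h$ is the least size of a *cover*, meaning a set $H\subseteq[k]$ that meets every $\Sigma_y$.
- $\nu$ is the largest number of labels whose sets $\Sigma_y$ are pairwise disjoint.
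- $h^*$ is defined by $1/h^*=\max_P\min_yP(\Sigma_y)$, with $P$ ranging over distributions on $[k]$. Thus $1/h^*$ is the success probability that blind guessing can guarantee.

They satisfy
$$\nu\le h^*\le h\le1+h^*\ln\ell .\tag{1}$$
The first two inequalities are immediate. For the third, $n>h^*\ln\ell$ draws from an optimal $P$ miss some $\Sigma_y$ with probability at most $\ell e^{-n/h^*}<1$.

### 2.2 Margins

A *representation* assigns distinct unit vectors $\mathrm{rep}(\sigma)\in\mathbb R^d$ to the predictions. Let $A$ be the $k\times d$ matrix with these rows. A sequence with $\|X\|_2\le1$ is *$(d,B)$-separable* if there are a representation $A$ and a matrix $W$ with $\|W\|_F\le B$ such that, on every example $(X,y)$, the scores $t=AWX$ satisfy
$$t\text{ is constant on }\Sigma_y,\qquad t_\sigma\ge t_{\sigma'}+1\quad(\sigma\in\Sigma_y,\ \sigma'\notin\Sigma_y).\tag{2}$$
This is the margin condition of [1], including its requirement of ties, rescaled so that $B=R/\gamma$. We write $d=\infty$ when any finite dimension is allowed. We assume $B\ge1$ and put
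$$\rho=\min\{d,B\}.$$

Let $M_d(B)$ be the minimax expected number of mistakes on $(d,B)$-separable sequences, in the worst case over the input dimension $p$. The learner may randomize. It knows $\mathbf L$, $d$ and $B$, but neither $A$ nor $W$.

### 2.3 Algorithm and Bounds

Fix a cover $H$ of size $h$. For $t\in\mathbb R^H$, let $\phi(t,y)$ be the largest of $0$ and the numbers $1-t_\sigma+t_{\sigma'}$ with $\sigma\in H\cap\Sigma_y$ and $\sigma'\in H\setminus\Sigma_y$. Let $\mathcal G$ be the set of positive semidefinite $H\times H$ matrices with diagonal entries at most $1$. For $G\in\mathcal G$ and a list $S$ of examples, define
$$F_S(G)=\min_{V\in\mathbb R^{h\times p}}\Big\{\|V\|_F^2+\sum_{(X,y)\in S}\phi(G^{1/2}VX,y)\Big\}.$$
By strong convexity, the minimizer $V_S(G)$ is unique and continuous in $G$.

A nonempty set $T\subseteq H$ *leads* $t$ if $t_\sigma>t_{\sigma'}$ for all $\sigma\in T$ and $\sigma'\in H\setminus T$. The set $H$ always leads, and two sets that lead the same vector are nested. Hence, for random $t$, the sets that lead with probability above $1/2$ form a nonempty chain.

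**Algorithm 1** (Voting over representations). The parameter is a prior $\mu$ on $\mathcal G$. Start with $S$ empty. In each round:

1. Receive $X$ and put $t_G=G^{1/2}V_S(G)X$.
2. Let $\pi_S$ be the distribution proportional to $e^{-4F_S(G)}\mu(dG)$.
3. Find the smallest set that leads $t_G$ with $\pi_S$-probability above $1/2$, and predict any of its elements.
4. Receive $y$. After a mistake, append $(X,y)$ to $S$.

**Theorem 1.** *For every loss, $d$ and $B\ge1$, there is a prior with which Algorithm 1 makes at most*
$$C\big(B^2+h\rho\ln(eB/\rho)\big)$$
*mistakes on every $(d,B)$-separable sequence. For $d=\infty$, the bound can be taken to be $22B^2+12hB$.*

Algorithm 1 is deterministic. For $d=\infty$, Appendix B gives a bound for non-separable data. It also gives a randomized variant whose round $\tau$ reduces to $\mathrm{poly}(h,\tau)$ convex quadratic programs.

**Theorem 2.** *(a) If $\nu\ge2$ and $\min\{d,B^2\}\ge C\ln\nu$, then*
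$$M_d(B)\ge c\big(B^2+\nu\rho\ln(eB/\rho)\big).$$
*Suppose also that these $\nu$ labels contain $\lfloor\nu/2\rfloor$ disjoint pairs $y,y'$ with $\mathbf L(\sigma,y)+\mathbf L(\sigma,y')\ge\Delta$ for all $\sigma$. Then the minimax cumulative loss is at least $\Delta$ times this lower bound.*

*(b) If $h^*\ge2$ and $\rho\ge C\ln^3k$, then*
$$M_d(B)\ge c\,\frac{B^2+h^*\rho}{\ln^3k}.$$

**Corollary 3.** *For every loss with $h^*\ge2$, and whenever $\rho\ge C\ln^3k$,*
$$\frac{c\,(B^2+h\rho)}{\ln^3k\,\ln(e\ell)}\le M_d(B)\le C\big(B^2+h\rho\ln(eh)\big).$$
*For every loss with $\nu=h\ge2$, and whenever $\min\{d,B^2\}\ge C\ln h$,*
$$M_d(B)=\Theta\big(B^2+h\rho\ln(eB/\rho)\big).\tag{3}$$

The first lower bound uses (1). For the first upper bound, $h\rho\ln(eB/\rho)$ is at most $hB\le B^2$ when $h\le B$, and at most $h\rho\ln(eh)$ otherwise.

Under the conditions of (3), the guarantee of [1] thus extends to the best representation of any dimension, up to a constant factor, exactly when $h=O(B)$. Raising the dimension beyond $B$ costs only a constant factor.

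## 3 Relationship to Existing Results

We revisit the classical problems of [1]. Unless stated otherwise, $d=\infty$ and $B^2\ge C\ln k$.

**Multiclass Classification.** Here $\nu=h=k$, so the optimum is $\Theta(B^2+kB)$. Since $\|AW\|_F\le\sqrt kB$, Predtron with the standard basis makes $O(kB^2)$ mistakes. No other fixed representation improves this guarantee, and the standard-basis algorithm nearly attains it.

**Proposition 4.** *Consider the 0-1 loss with $k\ge2$ classes and $B^2\ge C\ln k$.*

*(a) For every representation fixed in advance, there is an $(\infty,B)$-separable sequence on which (2), under the fixed representation, requires $\|W\|_F\ge c\sqrt kB$.*

*(b) With the standard basis, any step size and any fixed tie-breaking rule, Predtron makes at least $ckB^2/\ln k$ mistakes on some $(\infty,B)$-separable sequence.*

**Ordinal Regression.** For $\mathbf L(\sigma,y)=|\sigma-y|$ on $[k]$, pair $j$ with $j+\lfloor k/2\rfloor$. This gives $\Delta=\lfloor k/2\rfloor$, while each mistake costs less than $k$. The optimal cumulative loss is $\Theta(kB^2+k^2B)$.

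**Multilabel Classification.** For the Hamming loss on $m$ labels, $\nu=h=2^m$. Pairing each set with its complement gives $\Delta=m$. The optimal number of mistakes is $\Theta(B^2+2^mB)$, and the optimal cumulative loss is of order $m$ times this.

**List Prediction.** Suppose the learner names $r$ of $m$ classes and is correct if the label is among them, where $2\le r\le m/2$. Now $\nu=1$, so Theorem 2(a) does not apply. However, $h^*=m/r$ and $h=\lceil m/r\rceil$. For fixed $r$ and $B\ge C\ln^3\binom mr$, the optimum is $B^2+mB$ up to factors polylogarithmic in $m$.

## 4 Invariant Representations

The hard instances of Theorem 2 use representations with no symmetry. Suppose now that the predictions form a group $\Gamma$. Call a representation *invariant* if
$$\langle\mathrm{rep}(g\sigma),\mathrm{rep}(g\sigma')\rangle=\langle\mathrm{rep}(\sigma),\mathrm{rep}(\sigma')\rangle\qquad(g,\sigma,\sigma'\in\Gamma).$$
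For multilabel classification, $\Gamma=\{\pm1\}^m$ and $g$ flips some labels. For ranking, $\Gamma=S_m$. We view a ranking as a map from positions to items, so that $g$ renames the items. The representations proposed in [1] for both problems are invariant.

**Theorem 5.** *Suppose each $\Sigma_y$ is a left coset of a subgroup $K_y$ of $\Gamma$. Let $n_\Gamma=\max\{3,\sum_K|K\backslash\Gamma/K|\}$, where the sum counts double cosets over the distinct subgroups $K$ that occur. There is a deterministic learner that makes at most $87B^2\ln n_\Gamma$ mistakes on every sequence that is $(\infty,B)$-separable under some invariant representation.*

The learner uses matrices whose size grows with $|\Gamma|$, and we claim no efficiency for it. For multilabel classification, $n_\Gamma=2^m$ when $m\ge2$, and the resulting factor $m$ is necessary.

**Theorem 6.** *Consider multilabel classification with $\Sigma_y=\{y\}$, and let $Cm\le B\le2^{m/4}$. On sequences that are $(\infty,B)$-separable under some invariant representation, the minimax expected number of mistakes is $\Theta(mB^2)$.*

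## 5 Multilabel Ranking

Labels are now relevance vectors $y\in\{0,\dots,Y_{\max}\}^m$, with $m\ge2$. The loss is $1-\mathrm{NDCG}$, with gains $2^{y(i)}-1$ and discount $1/\log_2(1+j)$ at position $j$. The zero label has loss zero. Thus $\Sigma_y$ consists of the rankings that sort $y$.

**Corollary 7.** *(a) Let $Y_{\max}=1$. Then $\nu=h=\binom m{\lfloor m/2\rfloor}$, and for $B^2\ge Cm$,*
$$M_\infty(B)=\Theta\big(B^2+2^mB/\sqrt m\big).$$
*If also $m$ is even, the minimax cumulative NDCG loss lies between $cM_\infty(B)/\ln m$ and $M_\infty(B)$.*

*(b) For any $Y_{\max}$, if the unknown representation is invariant, there is a deterministic learner with at most $87(Y_{\max}+1)^2B^2\ln(m+1)$ mistakes. Its cumulative NDCG loss obeys the same bound.*

Part (b) covers all at once the position-based representations of [1], pairwise-comparison vectors, permutation matrices, and every other encoding that treats items symmetrically. With a bounded number of grades, competing with all of them costs a factor $O(\log m)$. We do not know whether this logarithm is necessary.

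## A Proof of Theorem 1

We need three lemmas. The first bounds $F_S$ through any factorization of the scores.

**Lemma 8.** *If $A$ is any matrix with $AA^\top\preceq G$, then for all $W$,*
$$F_S(G)\le\|W\|_F^2+\sum_{(X,y)\in S}\phi(AWX,y).$$
*Moreover, $F_S$ is convex on $\mathcal G$.*

*Proof.* Let $Q=(G^{1/2})^+A$, using the pseudoinverse. Then $A=G^{1/2}Q$ and $QQ^\top\preceq I$, so $V=QW$ proves the inequality.

For convexity, let $G=\alpha_1G_1+\alpha_2G_2$ be a convex combination. Let $A$ have column blocks $\sqrt{\alpha_i}\,G_i^{1/2}$, and let $W$ have row blocks $\sqrt{\alpha_i}\,V_S(G_i)$. Then $AA^\top=G$ and $AW=\sum_i\alpha_iG_i^{1/2}V_S(G_i)$. The inequality and the convexity of $\phi$ give $F_S(G)\le\sum_i\alpha_iF_S(G_i)$. □

**Lemma 9.** *Appending $(X,y)$ to $S$ never decreases $F_S(G)$. If $H\cap\Sigma_y$ does not lead $t_G$, it increases $F_S(G)$ by at least $1/4$.*

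*Proof.* The first claim holds because $\phi\ge0$. For the second, there are $\sigma\in H\cap\Sigma_y$ and $\sigma'\in H\setminus\Sigma_y$ with $(t_G)_\sigma\le(t_G)_{\sigma'}$. Let $V$ be at Frobenius distance $r$ from $V_S(G)$. By strong convexity, the old objective at $V$ is at least $F_S(G)+r^2$. The rows of $G^{1/2}$ have norm at most $1$, so each score moves by at most $r$. The new term is therefore at least $(1-2r)_+$. Finally, $r^2+(1-2r)_+\ge1/4$. □

**Lemma 10.** *Let $Z_S=\int e^{-4F_S}d\mu$. Throughout Algorithm 1, $|S|\le\frac83\ln(1/Z_S)$.*

*Proof.* Initially $Z_S=1$. If $H\cap\Sigma_y$ leads with probability above $1/2$, it contains the set chosen in step 3, and no mistake occurs. So on a mistake it fails to lead with probability at least $1/2$. By Lemma 9, $Z_S$ is then multiplied by at most $(1+e^{-1})/2<e^{-3/8}$. □

*Proof of Theorem 1.* Let $A,W$ witness separability, and keep only the rows of $A$ in $H$. Then $\phi(AWX,y)=0$ on every example.

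*Arbitrary dimension.* We learn the representation only within blocks of predictions, and pay for a separate copy of $W$ in each block. Put $b=\lceil5B\rceil$, and split $H$ into $q=\lceil h/b\rceil$ blocks of size at most $b$. The block-diagonal members of $\mathcal G$ form a convex body $\mathcal K$ of dimension $N\le h(b+1)/2$. Let $\mu$ be uniform on $\mathcal K$.

Let $A_1,\dots,A_q$ be the row blocks of $A$. Put $\tilde A=\mathrm{diag}(A_1,\dots,A_q)$, and let $\tilde W$ stack $q$ copies of $W$. Then
$$\tilde A\tilde W=AW,\qquad\|\tilde W\|_F^2\le qB^2,\qquad G^*:=\tilde A\tilde A^\top\in\mathcal K.$$
The set $\frac12G^*+\frac12\mathcal K$ has measure $2^{-N}$, and each of its members satisfies $G\succeq G^*/2$. Lemma 8, applied to $\tilde A/\sqrt2$ and $\sqrt2\tilde W$, gives $F_S\le2qB^2$ on this set. Hence
$$|S|\le\tfrac83(N\ln2+8qB^2)\le h(5B+2)+22\Big(1+\frac h{5B}\Big)B^2\le22B^2+12hB.$$
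This proves the theorem for $d\ge B$.

*Dimension $d<B$.* Put $\delta=\sqrt d/B$. Round the coordinates of each row $a$ of $A$ to neighboring multiples of $\delta$, independently and without bias. The result $\hat a$ satisfies
$$\|\hat a\|_2\le1+\delta\sqrt d\le2,\qquad\mathbb E\|W^\top(a-\hat a)\|_2^2\le\delta^2B^2/4=d/4.$$
So some rounding $\hat A$ has $\|(A-\hat A)W\|_F^2\le hd/4$.

The cubes of side $\delta$ centered at the points of $\delta\mathbb Z^d$ with norm at most $2$ lie in the ball of radius $5/2$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(11B/d)^d$ such points. Let $\mu$ be the law of $(A'A'^\top+I)/5\in\mathcal G$, where the $h$ rows of $A'$ are independent and uniform among these points.

The choice $A'=\hat A$ has probability at least $(11B/d)^{-hd}$. For this choice, Lemma 8 and the identity
$$AW=\frac{[\hat A\ \ I]}{\sqrt5}\cdot\sqrt5\begin{bmatrix}W\\(A-\hat A)W\end{bmatrix}$$
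give $F_S\le5(B^2+hd/4)$. Lemma 10 yields $|S|\le\frac83\big(hd\ln(11B/d)+20B^2+5hd\big)$. □

## B Algorithm Variants

Both variants use the uniform prior on $\mathcal K$.

### B.1 Non-separable Data

Take any representation $A$, restricted to $H$, and any $W$ with $\|W\|_F\le B$. Let $\Phi$ be the sum of $\phi(AWX,y)$ over the sequence. The estimate $F_S\le2qB^2$ becomes $F_S\le2qB^2+\Phi$. Algorithm 1 therefore makes at most $22B^2+12hB+11\Phi$ mistakes.

### B.2 Sampling Instead of Voting

Store every example. In round $\tau$, draw $G$ from a law within total variation $1/(2\tau^2)$ of $\pi_S$, and predict a largest coordinate of $t_G$.

Fix the sequence, and let $\alpha_\tau$ be the $\pi_S$-probability that $H\cap\Sigma_{y_\tau}$ does not lead. A mistake has probability at most $\alpha_\tau+1/(2\tau^2)$. By Lemma 9, $Z_S$ is multiplied by at most $1-(1-e^{-1})\alpha_\tau\le e^{-3\alpha_\tau/8}$. The lower bound on $Z_S$ is unchanged. On separable data, the expected number of mistakes is thus at most $22B^2+12hB+1$.

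We use the following consequence of [17]. Suppose a convex body in $\mathbb R^N$ contains a known ball of radius $r_0$ and lies in a ball of radius $r_1$. Let $F$ be convex on it, with values in $[0,a]$. Then the density proportional to $e^{-F}$ can be sampled within total variation $\varepsilon$ using $\mathrm{poly}(N,r_1/r_0,a,1/\varepsilon)$ membership tests, evaluations of $F$, and arithmetic operations.

Here $\mathcal K$ contains the Frobenius ball of radius $1/2$ about $I/2$ in the space of symmetric block-diagonal matrices. It lies in a ball of radius $h$. The function $F_S$ is convex by Lemma 8, and taking $V=0$ shows $0\le F_S\le\tau$. Each evaluation requires a matrix square root and a convex quadratic program of size polynomial in $h$, $p$ and $\tau$.

## C Proof of Theorem 2

We build random sequences that are always separable, and bound the average number of mistakes. Two standard facts are used repeatedly.

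**Lemma 11.** *(a) Any vectors $a_\sigma\in\mathbb R^{d'}$ of norm less than $1$ extend to a representation in $\mathbb R^{d'+2}$, without changing the scores or $\|W\|_F$.*

*(b) For $D=\lceil2\varepsilon^{-2}\ln(2n)\rceil$, there are unit vectors $u_1,\dots,u_n\in\mathbb R^D$ with $|\langle u_j,u_{j'}\rangle|\le\varepsilon$ for $j\ne j'$.*

*Proof.* (a) Append to $a_\sigma$ a planar vector of length $\sqrt{1-\|a_\sigma\|_2^2}$, with a different direction for each $\sigma$. Append two zero rows to $W$.

(b) Choose the vectors successively from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, a uniform choice conflicts with an earlier one with probability at most $2(n-1)e^{-D\varepsilon^2/2}<1$. □

### C.1 Disjoint Correct Sets

Let $n=\lfloor\nu/2\rfloor$, and arrange labels with disjoint correct sets into pairs $y_{j,+},y_{j,-}$ for $j\in[n]$. In both sequences below, the label is uniform on one pair, given the past and the current input. So each round is a mistake with probability at least $1/2$, and has expected loss at least $\Delta/2$. It suffices to count rounds and take the longer sequence.

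*The term $B^2$.* Put $a_\sigma=\pm1/2$ on $\Sigma_{y_{1,\pm}}$ and $a_\sigma=0$ elsewhere. For $i\le\lfloor B^2/4\rfloor$, present $e_i$ with label $y_{1,\epsilon_i}$, where the $\epsilon_i$ are independent uniform signs. The row vector $W=(2\epsilon_i)_i$ has norm at most $B$ and satisfies (2).

*The term $\nu\rho\ln(eB/\rho)$.* Here $W$ is fixed, and the representation hides $r$ binary searches for each pair. Put
$$r=\lfloor\rho/26\rfloor,\qquad\Lambda=\lfloor\log_2(B/(13r))\rfloor,\qquad\beta=2^\Lambda.$$
Take $u_1,\dots,u_n\in\mathbb R^D$ from Lemma 11(b) with $\varepsilon=1/2$, so that $D\le\lceil8\ln\nu\rceil$. We have $\rho^2\ge\min\{d,B^2\}\ge C\ln\nu$. For large $C$, it follows that
$$r\ge\rho/52,\qquad D\le r^2,\qquad D+r+3\le d.$$
Also $\Lambda\ge\lfloor\log_2(2B/\rho)\rfloor\ge\frac12\ln(eB/\rho)$.

Draw independent uniform signs $\epsilon_{jiq}$ for $j\in[n]$, $i\in[r]$ and $q\in[\Lambda]$. Define
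$$\theta_{ji}=\sum_{q\le\Lambda}\epsilon_{jiq}2^{-q},\qquad z_{jiq}=\sum_{q'<q}\epsilon_{jiq'}2^{-q'}.$$
These numbers lie in $(-1,1)$, and $\epsilon_{jiq}(\theta_{ji}-z_{jiq})\ge1/\beta$. In lexicographic order of $(j,i,q)$, present
$$X=(u_j,e_i,z_{jiq})/\sqrt3\quad\text{with label }y_{j,\epsilon_{jiq}}.$$
The input depends only on earlier signs.

To verify separability, write $\theta_j=(\theta_{ji})_{i\le r}$ and set
$$a_\sigma=(u_j,\ s\theta_j/\sqrt r,\ -s)/\sqrt3\quad(\sigma\in\Sigma_{y_{j,s}}),\qquad W=3\beta\,\mathrm{diag}(4I_D,\sqrt rI_r,1).$$
Set $a_\sigma=0$ for all other predictions. These vectors have norm less than $1$, and
$$\|W\|_F^2=9\beta^2(16D+r^2+1)\le(13\beta r)^2\le B^2.$$
In round $(j,i,q)$, every prediction in $\Sigma_{y_{j',s}}$ has score
$$\beta\big(4\langle u_{j'},u_j\rangle+s(\theta_{j'i}-z_{jiq})\big).$$
For $(j',s)=(j,\epsilon_{jiq})$, this is at least $4\beta+1$. For the opposite sign it is less than $4\beta$. For $j'\ne j$ it is at most $\beta(2+2)$, and the remaining predictions score $0$. So (2) holds, and Lemma 11(a) supplies a representation in dimension at most $d$. There are $nr\Lambda\ge c\nu\rho\ln(eB/\rho)$ rounds, which proves (a). □

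### C.2 Overlapping Correct Sets

We first find labels whose correct sets overlap little. By the minimax theorem, there is a distribution on labels under which every prediction is correct with probability at most $1/h^*\le1/2$. Put $n=\lfloor h^*\rfloor\le k$ and $g=\lceil8\ln(4k^2)\rceil$. Draw $n$ lists of $g$ labels independently from this distribution. With positive probability, every prediction is correct for

(i) at most $3g/4$ entries of each list, and

(ii) at most $2g$ entries in total.

Indeed, (i) fails for a given prediction and list with probability at most $e^{-g/8}$, by Hoeffding's inequality. The count in (ii) has mean at most $g$, so it exceeds $2g$ with probability at most $e^{-g/3}$, by Chernoff's inequality. The union bound is at most $1/2$. Fix such lists.

In both sequences below, each label is an independent uniform entry of a list specified in advance. By (i), each round is a mistake with probability at least $1/4$.

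*The term $B^2$.* Let $y_1,\dots,y_g$ be the first list. Put $a_\sigma=(\mathbf 1[\sigma\in\Sigma_{y_j}])_{j\le g}/\sqrt g$, which has norm less than $1$. For $i\le\lfloor B^2/g\rfloor$, present $e_i$ with label $y_{j_i}$, where $j_i$ is uniform, and set $We_i=\sqrt g\,e_{j_i}$. Correct predictions score $1$ and all others score $0$. Also $\|W\|_F\le B$ and $g+2\le d$. This forces $cB^2/\ln k$ mistakes.

*The term $h^*\rho$.* Take $u_1,\dots,u_n\in\mathbb R^D$ from Lemma 11(b) with $\varepsilon=1/(6g)$, so that $g\le D=O(\ln^3k)$. To obtain exact ties, we use interpolating vectors of the kind familiar from sparse recovery [19]. For every $J\subseteq[n]$ with $|J|\le2g$, there is $b_J\in\mathbb R^D$ with
$$\langle b_J,u_j\rangle=1\ \ (j\in J),\qquad|\langle b_J,u_j\rangle|\le\tfrac12\ \ (j\notin J),\qquad\|b_J\|_2^2\le3g.\tag{4}$$
To see this, write the Gram matrix of $(u_j)_{j\in J}$ as $I+E$. The absolute row sums of $E$ are at most $1/3$, so $\xi=(I+E)^{-1}\mathbf 1$ has $\|\xi\|_\infty\le3/2$. Put $b_J=\sum_{j\in J}\xi_ju_j$. The first property holds by construction. The second follows from $2g\cdot\frac32\cdot\frac1{6g}=\frac12$, and the third from $\|b_J\|_2^2=\sum_j\xi_j$.

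Let $r=\lfloor\rho/(4D)\rfloor$, which is positive by hypothesis. For each $(i,j)\in[r]\times[n]$, present $e_i\otimes u_j$ with a uniform label $y_{ij}$ from list $j$. By (ii), the set $J(\sigma,i)=\{j:\sigma\in\Sigma_{y_{ij}}\}$ has size at most $2g$. Define
$$a_\sigma=\frac1{2\sqrt{gr}}\sum_{i\le r}e_i\otimes b_{J(\sigma,i)},\qquad W=4\sqrt{gr}\,I_{rD}.$$
Then $\|a_\sigma\|_2^2\le3/4$, $\|W\|_F=4r\sqrt{gD}\le B$ and $rD+2\le d$. By (4), correct predictions score exactly $2$ and all others score at most $1$. The expected number of mistakes is at least $nr/4\ge ch^*\rho/\ln^3k$. Taking the harder of the two sequences proves (b). □

## D Details of Results in Section 3

*Proof of Proposition 4(a).* Form $n=\lfloor k/2\rfloor$ pairs of classes $(j,\pm)$. Let $v_j=\mathrm{rep}(j,+)-\mathrm{rep}(j,-)$ under the fixed representation. If the names within pairs are swapped at random, then $\mathbb E\|\sum_jv_j\|_2^2\le4n$. Choose names with $\|\sum_jv_j\|_2\le2\sqrt n$.

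Take $u_j\in\mathbb R^D$ from Lemma 11(b) with $\varepsilon=1/2$, and put $\delta=2/B$. Give $X_{j,s}=(u_j,s\delta)/\sqrt2$ the label $(j,s)$. Let $a_{j,s}=(u_j,s)/2$, give any leftover class the vector $0$, and put $W=2\sqrt2\,\mathrm{diag}(2I_D,1/(2\delta))$. On $X_{j,s}$, class $(j',s')$ scores $2\langle u_j,u_{j'}\rangle+ss'/2$, so (2) holds. Also $\|W\|_F^2=32D+B^2/2\le B^2$.

If $W'$ satisfies (2) under the fixed representation, then $\langle v_j,W'(X_{j,+}-X_{j,-})\rangle\ge2$ for each $j$. The difference of inputs is always $\sqrt2\delta e_{D+1}$. Summing gives $2n\le2\sqrt{2n}\,\delta\|W'\|_F$, so $\|W'\|_F\ge B\sqrt{n/8}$. □

*Proof of Proposition 4(b).* Take $k$ vectors from Lemma 11(b) with $\varepsilon=1/2$, and put $w_j=(u_j,1)/\sqrt2$. These are unit vectors with pairwise inner products in $[1/4,3/4]$. Let $\delta^2=32(D+1)/B^2\le1$.

There is one phase for each class $j$, except the class that Predtron outputs when all scores vanish. Phase $j$ has $\lceil1/(2\delta^2)\rceil$ rounds, with label $j$ and inputs
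$$(\delta w_j,\ ze_j)/\sqrt2,\qquad z=\tfrac12,-1,1,-1,1,\dots$$
Under $\mathrm{rep}(j)=w_j$, the matrix $W=(4\sqrt2/\delta)[I\ \ 0]$ has norm $B$ and satisfies (2).

On a mistake, standard-basis Predtron adds $\eta X$ to the correct row of its matrix and subtracts it from another row. Its scores therefore sum to zero. Before phase $j$, row $j$ has received only subtractions, and inputs from different phases have nonnegative inner products. So class $j$ has a nonpositive score in the first round of its phase, and that round is a mistake.

After $q\ge1$ consecutive mistakes in the phase, the previous values of $z$ sum to $\pm1/2$, with sign opposite to the next one. The next score of class $j$ is thus at most $\frac\eta2(q\delta^2-\frac12)<0$. Hence every round is a mistake, for a total of at least $(k-1)B^2/(64(D+1))$. □

## E Proofs for Results in Sections 4 and 5

*Proof of Theorem 5.* Let $\lambda$ be the direct sum of the real irreducible orthogonal representations of the group $\Gamma$, taking one copy of each.

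*Linearizing the scores.* Let rep and $W$ witness separability. We may project $W$ onto the span of the vectors $\mathrm{rep}(\sigma)$. By invariance, the maps $\mathrm{rep}(\sigma)\mapsto\mathrm{rep}(g\sigma)$ extend to an orthogonal action of $\Gamma$ on this span. The action embeds isometrically in a direct sum of copies of $\lambda$. We can therefore write
$$\mathrm{rep}(\sigma)=(\lambda(\sigma)s_i)_i,\qquad WX=(W_iX)_i,$$
where $\sum_i\|s_i\|_2^2=1$ and $\sum_i\|W_i\|_F^2\le B^2$. Let $U=\sum_is_i\,\mathrm{vec}(W_i)^\top$, where vec lists entries row by row. Then
$$\langle\mathrm{rep}(\sigma),WX\rangle=\langle U,\lambda(\sigma)^\top\otimes X^\top\rangle .$$
By Cauchy–Schwarz, $U$ has trace norm at most $B$.

*Reducing the rank.* Write $\Sigma_y=\sigma_yK_y$, and define
$$\Psi_y(X)=\frac1{|\Sigma_y|}\sum_{\sigma\in\Sigma_y}\lambda(\sigma)^\top\otimes X^\top=\big(\Pi_{K_y}\lambda(\sigma_y)^\top\big)\otimes X^\top,$$
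where $\Pi_K$ projects onto the vectors fixed by $K$. These matrices have operator norm at most $1$.

By Frobenius reciprocity, every irreducible representation with a nonzero $K$-fixed vector occurs in $\mathbb R[\Gamma/K]$. The $K$-fixed subspace of $\mathbb R[\Gamma/K]$ has dimension $|K\backslash\Gamma/K|$. Since $\lambda$ has no repeated summands, $\mathrm{rank}\,\Pi_K\le|K\backslash\Gamma/K|$. So the columns of all the matrices $\Psi_y(X)$ lie in one subspace of dimension at most $n_\Gamma$.

*The learner.* Let $q=2\ln n_\Gamma\ge2$, and let $\psi(\Theta)=\|\Theta\|_q^2$ be the squared Schatten norm. It satisfies [18, 9]
$$\psi(\Theta+E)\le\psi(\Theta)+\langle\nabla\psi(\Theta),E\rangle+(q-1)\|E\|_q^2.$$
Start from $\Theta=0$. Choose $\hat y$ maximizing $\langle\nabla\psi(\Theta),\Psi_{\hat y}(X)\rangle$, and predict any element of $\Sigma_{\hat y}$. On a mistake, add $E=\Psi_y(X)-\Psi_{\hat y}(X)$ to $\Theta$. The linear term above is nonpositive, and $\|E\|_q^2\le4n_\Gamma^{2/q}=4e$. After $M$ mistakes, $\psi(\Theta)\le4eqM$.

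On a mistake, $\Sigma_{\hat y}\not\subseteq\Sigma_y$. Their intersection is then either empty or a coset of a proper subgroup of $K_{\hat y}$. So at least half of $\Sigma_{\hat y}$ is incorrect, and (2) gives $\langle U,E\rangle\ge1/2$. Consequently,
$$M/2\le\langle U,\Theta\rangle\le B\|\Theta\|_q\le B\sqrt{4eqM}.$$
Thus $M\le32eB^2\ln n_\Gamma\le87B^2\ln n_\Gamma$. □

*Proof of Theorem 6.* Theorem 5 gives the upper bound. For the lower bound, taking $C$ large ensures that $m$ is large and $B\ge170m$. Write a prediction as $(v,\omega)\in\{\pm1\}^{m-1}\times\{\pm1\}$. The input will reveal $v$, while $\omega$ will be the sign of a hidden sum of parities of $v$.

*The instance.* Put $D=8m$. Fix $D$ parity functions, and let $u_v$ be the vector of their values at $v$, divided by $\sqrt D$. We require $\langle u_v,u_{v'}\rangle\le1/2$ for $v\ne v'$. This inner product depends only on the coordinatewise product $vv'$, so random parities fail with probability at most $2^me^{-D/8}<1$.

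Let $s=\lfloor B^2/200\rfloor$. Draw distinct parities $\chi_1,\dots,\chi_s$ uniformly, together with a column $\epsilon$ of $s$ independent uniform signs. Put $\varphi=s^{-1/2}\sum_i\epsilon_i\chi_i$, so that $\mathbb E_v\varphi(v)^2=1$. By Hoeffding's inequality, $\|\varphi\|_\infty\le2\sqrt m$ except with probability at most $2^me^{-2m}\le e^{-m}$. Define
$$\mathrm{rep}(v,\omega)=\tfrac1{\sqrt2}\big(u_v,\ \omega(\chi_i(v))_{i\le s}/\sqrt s\big),\qquad X_v=\tfrac1{\sqrt2}(u_v,1),\qquad W=2\,\mathrm{diag}(21\sqrt m\,I_D,\ 5\epsilon).$$
These are distinct unit vectors, and the representation is invariant because each coordinate is a multiple of a parity. Also $\|W\|_F^2=14112m^2+100s\le B^2$.

On input $X_v$, the prediction $(v',\omega)$ scores $21\sqrt m\langle u_v,u_{v'}\rangle+5\omega\varphi(v')$. So if $\|\varphi\|_\infty\le2\sqrt m$ and $|\varphi(v)|\ge1/10$, then (2) holds with label $(v,\mathrm{sign}\,\varphi(v))$.

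Draw $n=\lfloor sm/1000\rfloor$ independent uniform points $v_\tau$. At step $\tau$, present $X_{v_\tau}$ with this label if $|\varphi(v_\tau)|\ge1/10$, and skip the step otherwise.

*A fixed function rarely correlates with $\varphi$.* Fix $f:\{\pm1\}^{m-1}\to\{\pm1\}$. Call a parity *heavy* if its Fourier coefficient in $f$ exceeds $1/(10\sqrt s)$ in absolute value. By Parseval's identity, at most $100s$ parities are heavy. This is at most a fraction $B^2/2^m\le2^{-m/2}$ of all parities. A union bound over subsets of $[s]$ shows that more than $s/100$ of the $\chi_i$ are heavy with probability at most $2^{s-sm/200}$. Otherwise, Cauchy–Schwarz on the heavy terms gives
$$\mathbb E_v[f(v)\varphi(v)]\le\tfrac1{10}+s^{-1/2}\sqrt{s/100}=\tfrac15.$$

*The learner has few possible states.* Fix its random bits and $v_1,\dots,v_{\tau-1}$. Each earlier step has three possible outcomes, so there are at most $3^n$ possible histories. Each determines a function $f$, where $f(v)$ is the last coordinate of the prediction on $X_v$. The actual $f$ therefore has correlation above $1/5$ with $\varphi$ with probability at most
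$$3^n2^{s-sm/200}\le2^{s-sm/300}\le0.01.$$
The correlation never exceeds $1$. Writing $\zeta=\varphi(v_\tau)$, we obtain $\mathbb E[f(v_\tau)\zeta]\le0.21$.

The variable $\zeta$ is a normalized sum of independent signs. So $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$, and Hölder's inequality gives $\mathbb E|\zeta|\ge1/\sqrt3$. Let $\mathcal E$ be the event that $f(v_\tau)\zeta<0$ and $|\zeta|\ge1/10$. Then
$$\sqrt{\Pr(\mathcal E)}\ge\mathbb E[|\zeta|\mathbf 1_{\mathcal E}]\ge\tfrac12(1/\sqrt3-0.21)-0.1\ge0.08.$$
On $\mathcal E$, step $\tau$ is presented and is a mistake.

Finally, replace the sequence by the empty one when $\|\varphi\|_\infty>2\sqrt m$. It is now always separable, and the expected number of mistakes is at least $n(0.0064-e^{-m})\ge cmB^2$. □

*Proof of Corollary 7.* (a) A ranking is correct exactly when the relevant set is one of its prefixes. Distinct sets of size $\lfloor m/2\rfloor$ therefore have disjoint $\Sigma_y$. By the theorems of Sperner and Dilworth, the subsets of $[m]$ can be partitioned into $\binom m{\lfloor m/2\rfloor}$ chains. Each chain extends to the prefixes of a ranking, and these rankings form a cover. So $\nu=h=\binom m{\lfloor m/2\rfloor}$, and (3) gives the mistake bound.

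The NDCG loss is at most $1$, which gives the upper bound on cumulative loss. For even $m$, pair each set $y$ of size $m/2$ with its complement $\bar y$. With $w_i=1/\log_2(1+i)$, every ranking satisfies
$$\mathbf L(\sigma,y)+\mathbf L(\sigma,\bar y)=\frac{\sum_{i\le m/2}(w_i-w_{i+m/2})}{\sum_{i\le m/2}w_i}\ge\min_{i\le m/2}\Big(1-\frac{w_{i+m/2}}{w_i}\Big)\ge\frac{\log_2(3/2)}{\log_2(m+1)}.$$
Apply Theorem 2(a) with this value of $\Delta$.

(b) Let $\kappa=Y_{\max}+1$. The multiplicities of the grades in $y$ split the positions into $\kappa$ consecutive blocks, some possibly empty. Then $\Sigma_y$ is a left coset of the subgroup $K$ that permutes positions within blocks. A double coset in $K\backslash S_m/K$ is determined by the $\kappa\times\kappa$ table that counts how many positions of each block are sent to each block. The row sums of this table also determine $K$. Hence $n_\Gamma\le(m+1)^{\kappa^2}$, and Theorem 5 gives the claim. □
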